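# Rational Recurrences by Looking Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network has a *rational recurrence* if each coordinate of its hidden state is the score of a weighted finite state automaton (WFSA). Peng et al. (2018) established this property for SRU, SCRN, strongly-typed RNNs, QRNN, RCNN and ISAN. When the gates read a window of $K$ tokens, existing proofs build a finite memory of recent tokens and keep a copy of the hidden state for each value of that memory. We give a proof that needs no such memory. Our automaton tracks the values the hidden state would take after each short continuation of the input, and its Forward equations are the network's recurrence, re-indexed. This one identity covers all the architectures, window sizes and padding conventions. For a QRNN over an alphabet $\Sigma$ with at least two symbols, it gives at most $2|\Sigma|^{K-1}$ states per coordinate. The exact count is within a factor $|\Sigma|/(|\Sigma|-1)$ of the worst-case optimum.

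## 1 Introduction

Many recurrent neural networks (RNNs) apply nonlinearities to their inputs but update their hidden states affinely. Peng et al. (2018) connected such models to WFSAs. Their main result, spread over their Propositions 7 and 11–13 and Corollaries 9, 10 and 14, can be collected as follows.

**Main Theorem** (Peng et al., 2018). *The following single-layer networks have rational recurrences: SRU, SCRN, T-RNN, T-LSTM, T-GRU and QRNN; RCNN, if its decay is constant or depends only on the current token; ISAN; and the Elman network without nonlinearity. For a $d$-dimensional QRNN with window size $K$, it suffices to use $d$ WFSAs with $O(2|\Sigma|^{K-1})$ states each.*

The original proof designs a separate automaton for each family, and writes out the QRNN case for $K=2$. The simplest complete argument we know in the literature is the general translation of cost register automata into WFSAs (Alur et al., 2013). If the gates read only the current token, it amounts to appending a constant $1$ to the hidden state. The remaining work is caused by windows, and takes three steps:

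1. Build a deterministic controller that remembers the last $K-1$ tokens, with extra states for the beginning of the input.
2. Take the product of this controller with the hidden coordinates and the constant.
3. Show that the copy belonging to the controller's current state carries the correct values, and that all other copies carry zero.

In this work we replace these steps by a single identity. After reading $x$, we track the hidden states $c(xy)$ for all continuations $y$ shorter than $K$. The window needed for an update then consists of the token being read followed by $y$, so no past token has to be stored.

We present the proof in §3 and obtain every clause of the Main Theorem from it in §4, using only the definitions in §2. The automata are also smaller than the earlier ones for QRNN and ISAN, and §5 shows that the QRNN count is nearly optimal.

## 2 Background: Weighted Automata and Rationality

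This section fixes notation. Let $\Sigma$ be a finite nonempty alphabet, $\varepsilon$ the empty string, and $\Sigma^{<K}$ the set of strings of length less than $K$. For a nonempty string $w$, let $w^-$ be $w$ without its last token.

Weights lie in a semiring $\mathbb{K}$, whose operations and identities we write as $+,\cdot,0,1$. The neural models use the real semiring.

**Definition 1 (WFSA).** A WFSA $\mathscr{A}$ consists of a finite state set $Q$, initial and final weights $\lambda,\rho:Q\to\mathbb{K}$, and transition weights $\tau:Q\times Q\times\Sigma\to\mathbb{K}$. Its score on $x=x_1\dots x_n$ is

$$
\mathscr{A}[\![x]\!]=\sum_{q_0,\dots,q_n\in Q}\lambda(q_0)\,\tau(q_0,q_1,x_1)\cdots\tau(q_{n-1},q_n,x_n)\,\rho(q_n).
$$

Peng et al. also allow $\varepsilon$-transitions, which we will not need. Summing out $q_0,q_1,\dots$ in turn gives the Forward equations:

$$
\Omega_\varepsilon(q)=\lambda(q),\qquad
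\Omega_{xa}(q)=\sum_{p\in Q}\Omega_x(p)\,\tau(p,q,a),\qquad
\mathscr{A}[\![x]\!]=\sum_{q\in Q}\Omega_x(q)\,\rho(q).
\tag{1}
$$

We view an RNN as the function $c$ sending a string to the hidden state reached after reading it, and write $c_i$ for its $i$th coordinate.

**Definition 2 (rational recurrence; Peng et al., 2018).** The recurrence of $c:\Sigma^*\to\mathbb{K}^d$ is *rational* if there are WFSAs $\mathscr{A}_1,\dots,\mathscr{A}_d$ over $\mathbb{K}$ with $c_i(x)=\mathscr{A}_i[\![x]\!]$ for all $i$ and all $x\in\Sigma^*$.

Their definition admits only semirings whose operations take constant time and space, and counts the real and max-plus semirings among them. Our construction never changes the semiring, so it respects this restriction.

## 3 Lookahead Automata

We first illustrate the idea on a window of two tokens (§3.1), and then give the general proof (§3.2).

### 3.1 A Motivating Example

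**Example 3.** One coordinate of a QRNN with window size 2 satisfies

$$
c(xab)=c(xa)\,f(ab)+u(ab)\qquad(x\in\Sigma^*,\ a,b\in\Sigma),
$$

where $f$ is the forget gate and $u$ the gated input. Suppose that after reading $x$ we hold the numbers $1$, $c(x)$, and $c(xb)$ for every $b\in\Sigma$. When a token $a$ arrives, we need $1$, $c(xa)$, and $c(xab)$ for every $b$.

We already hold $1$ and $c(xa)$. The recurrence expresses each $c(xab)$ as a linear combination of these two, with coefficients that do not depend on $x$. A linear update determined by the current token is exactly a Forward step, so $c$ is the score of a WFSA with $|\Sigma|+2$ states.

### 3.2 Windows and Rationality

**Definition 4 (window-affine function).** Let $K\ge1$. A function $c:\Sigma^*\to\mathbb{K}^m$ is *$K$-window affine* if there are coefficients $A_{ji}(w),b_i(w)\in\mathbb{K}$ such that

$$
c_i(xw)=\sum_{j=1}^m c_j(xw^-)\,A_{ji}(w)+b_i(w)
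\qquad(x\in\Sigma^*,\ w\in\Sigma^K,\ 1\le i\le m).
\tag{2}
$$

The coefficients may be arbitrary functions of the window $w$. The values of $c$ on $\Sigma^{<K}$ are also arbitrary, so any initial state and any padding convention are allowed.

**Proposition 5.** *Each coordinate of a $K$-window affine function $c:\Sigma^*\to\mathbb{K}^m$ is the score of a WFSA over $\mathbb{K}$ with $1+m\,|\Sigma^{<K}|$ states.*

*Proof.* Take a state $\star$ and a state $(y,i)$ for each $y\in\Sigma^{<K}$ and $1\le i\le m$. Define

$$
F_x(\star)=1,\qquad F_x(y,i)=c_i(xy).
$$

For $a\in\Sigma$ we have $F_{xa}(\star)=F_x(\star)$. Writing $w=ay$ and using Equation 2 when $|w|=K$, we also have

$$
F_{xa}(y,i)=c_i(xw)=
\begin{cases}
F_x(w,i), & |w|<K,\\[3pt]
\sum_j F_x(w^-,j)\,A_{ji}(w)+F_x(\star)\,b_i(w), & |w|=K.
\end{cases}
\tag{3}
$$

Let $\tau(p,q,a)$ be the coefficient of $F_x(p)$ in the formula for $F_{xa}(q)$, or $0$ if that term is absent. It does not depend on $x$. With $\lambda=F_\varepsilon$, these formulas are the Forward equations, so $\Omega_x=F_x$ for all $x$. Giving final weight $1$ to $(\varepsilon,i)$ and $0$ to all other states yields the score $F_x(\varepsilon,i)=c_i(x)$. ∎

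## 4 Application to Existing Neural Models

It remains to read each architecture's update as Equation 2. We treat elementwise models (§4.1), $n$-gram models (§4.2), and models with a full recurrent matrix (§4.3). Throughout, $\mathbf{v}_t$ is the embedding of $x_t$, $\mathbf{c}_t$ is the hidden state after $t$ tokens, $\sigma$ is the logistic sigmoid, and $\odot$ is the elementwise product. As in Peng et al., the claims concern the recurrent state, not the outputs later computed from it.

### 4.1 Elementwise Architectures

Six of the models share the update

$$
\mathbf{c}_t=\mathbf{f}_t\odot\mathbf{c}_{t-1}+\mathbf{u}_t,
\tag{4}
$$

where, for $t\ge K$, the vectors $\mathbf{f}_t$ and $\mathbf{u}_t$ are fixed functions $\mathbf{f}(w)$ and $\mathbf{u}(w)$ of the window $w=x_{t-K+1}\dots x_t$.

- **SRU** (in the version of Lei et al., 2017) and **T-RNN** (Balduzzi and Ghifary, 2016) compute both vectors from $\mathbf{v}_t$, so $K=1$. So does the simplified RNN in Example 6 of Peng et al.
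- **SCRN** (Mikolov et al., 2014) has $K=1$ and a constant $\mathbf{f}_t$. The recurrence in question is that of its context layer.
- **T-LSTM** and **T-GRU** (Balduzzi and Ghifary, 2016) compute both vectors from $\mathbf{v}_{t-1}$ and $\mathbf{v}_t$, so $K=2$.
- **QRNN** (Bradbury et al., 2017) computes both from convolutions of width $K$, with or without a separate input gate.

Coordinate $k$ of Equation 4 is Equation 2 with $m=1$, $A_{11}(w)=[\mathbf{f}(w)]_k$ and $b_1(w)=[\mathbf{u}(w)]_k$. If $s=|\Sigma|\ge2$, the number of states in Proposition 5 is

$$
1+|\Sigma^{<K}|=s^{K-1}+1+\frac{s^{K-1}-1}{s-1}\le 2s^{K-1}.
\tag{5}
$$

**Corollary 6.** *Single-layer SRU, SCRN, T-RNN, T-LSTM, T-GRU and QRNN have rational recurrences. A $d$-dimensional QRNN with window size $K$ is computed by $d$ WFSAs, each with at most $2|\Sigma|^{K-1}$ states if $|\Sigma|\ge2$, and with $K+1$ states if $|\Sigma|=1$.*

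The count $K+1$ cannot be lowered (§5), so over a one-letter alphabet the $O(\cdot)$ bound in the Main Theorem must be read with $K$ fixed.

For $K=1$ and $\mathbf{c}_0=\mathbf{0}$, the automaton has a loop of weight $1$ at $\star$, an arc of weight $[\mathbf{u}(a)]_k$ to the final state, and a loop of weight $[\mathbf{f}(a)]_k$ there. This is the two-state WFSA $\mathscr{B}$ of Peng et al., so their Proposition 7 is recovered exactly.

### 4.2 Longer Patterns

An $n$-gram RCNN (Lei et al., 2016) maintains $n$ vectors:

$$
\begin{aligned}
\mathbf{c}^{(1)}_t&=\mathbf{c}^{(1)}_{t-1}\odot\mathbf{f}_t+\mathbf{u}^{(1)}_t,\\
\mathbf{c}^{(j)}_t&=\mathbf{c}^{(j)}_{t-1}\odot\mathbf{f}_t+\mathbf{c}^{(j-1)}_{t-1}\odot\mathbf{u}^{(j)}_t\qquad(2\le j\le n).
\end{aligned}
$$

Each $\mathbf{u}^{(j)}_t$ depends only on $x_t$ whenever the decay $\mathbf{f}_t$ does. In that case the $k$th coordinates of the $n$ vectors together satisfy Equation 2 with $K=1$ and $m=n$.

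**Corollary 7.** *A single-layer $n$-gram RCNN whose decay is constant or depends only on the current token has a rational recurrence, with $n+1$ states per coordinate.*

### 4.3 Full Recurrent Matrices

ISAN (Foerster et al., 2017) updates a $d$-dimensional state by

$$
\mathbf{c}_t=\mathbf{W}_{x_t}\mathbf{c}_{t-1}+\mathbf{b}_{x_t}.
$$

This is Equation 2 with $K=1$, $m=d$, $A_{ji}(a)=[\mathbf{W}_a]_{ij}$ and $b_i(a)=[\mathbf{b}_a]_i$. An Elman (1990) network without nonlinearity is the case in which $\mathbf{W}_a$ does not depend on $a$.

**Corollary 8.** *A single-layer ISAN or linear Elman network of dimension $d$ has a rational recurrence, with $d+1$ states per coordinate.*

Corollaries 6–8 prove the Main Theorem.

**Discussion.** For $K=1$, our proof reduces to the standard device of appending a constant coordinate, and we claim nothing new there. The simplification is that every $K$ is now handled by the same re-indexing. No controller is built or verified, no product is taken, and the invariant $\Omega_x(y,i)=c_i(xy)$ holds without conditions on how $x$ ends.

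The beginning of the input also needs no separate treatment, because the initial weights are the network's own values on short strings. This is a delicate point for automata that remember the past. The one in Appendix A of Peng et al., for instance, scores every one-token string as $0$, and needs additional arcs if padding makes $\mathbf{c}_1$ nonzero.

The proof uses neither subtraction nor commutativity of multiplication. It therefore also covers their max-plus model $\mathbf{c}_t=\max\{\mathbf{f}_t+\mathbf{c}_{t-1},\mathbf{u}_t\}$, which is Equation 4 in the max-plus semiring.

Table 1 compares the sizes of the automata.

| Models | $K$ | $m$ | Peng et al. (2018) | Proposition 5 |
|---|---|---|---|---|
| SRU, SCRN, T-RNN | 1 | 1 | $2$ | $2$ |
| T-LSTM, T-GRU | 2 | 1 | $2s+1$ | $s+2$ |
| QRNN | $K$ | 1 | $O(2s^{K-1})$ | $1+\sum_{j=0}^{K-1}s^j$ |
| $n$-gram RCNN | 1 | $n$ | $n+1$ | $n+1$ |
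| ISAN, linear Elman | 1 | $d$ | $2d$ | $d+1$ |

*Table 1: States per hidden coordinate, for an alphabet of size $s$.*

## 5 The Number of States

One may ask whether the special form of a QRNN's gates permits much smaller automata. In the worst case it does not. The following bound is proved in Appendix A and is not needed for the Main Theorem.

**Proposition 9.** *For every alphabet size $s\ge1$ and window size $K\ge1$, there is a one-dimensional QRNN such that every real WFSA (Definition 1) computing its hidden state has at least $s^{K-1}+1$ states. For $s=1$, there is one that requires $K+1$ states.*

For $s\ge2$, the count in Equation 5 equals $1+\frac{s^K-1}{s-1}$, which is less than $\frac{s}{s-1}\,(s^{K-1}+1)$. Lookahead automata are thus asymptotically optimal for large vocabularies, including the leading constant. The controller construction of §1 uses about twice as many states.

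## 6 Related Work

**Weighted automata.** Our tools are classical. Constructing an automaton from finitely many functions whose span is stable under appending a letter goes back to Schützenberger (1961) and Fliess (1974). Berstel and Reutenauer (1988) present this criterion, as well as linear recurrence relations indexed by prefix-closed sets of words. Equation 3 is an affine, mirror-image instance of such relations, and over a one-letter alphabet it is the companion matrix construction. Describing a state by the outcomes of future inputs is also the idea behind the representations of Rivest and Schapire (1994) and Littman et al. (2001). Appendix A uses the easy direction of the Hankel rank theorem (Carlyle and Paz, 1971; Fliess, 1974).

Our contribution is the observation that, for a windowed network, the constant and the lookaheads shorter than $K$ already form a stable family. We have not found this argument, or the resulting state count, in earlier work on rational recurrences.

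**Register automata.** Alur et al. (2013) translate a machine with control states $S$ and affinely updated registers $X$ into a WFSA with states $(S\times X)\cup S$. Taking $S=\Sigma^{<K}$ gives the proof outlined in §1. That translation allows any finite controller, and in this respect is more general than Proposition 5. See Czerwiński et al. (2022) and Benalioua et al. (2024) for recent accounts, the latter including the constant register.

**Recurrent networks.** Rabusseau et al. (2019) identify linear second-order RNNs with weighted automata, which gives the case $K=1$ once a constant coordinate is added. Merrill et al. (2020) prove rationality for counter machines whose updates depend on a finite control, and apply this to saturated QRNNs by letting the control store a window of past tokens. Merrill et al. (2026) include results in the opposite direction, in which multilayer linear RNNs simulate weighted automata.

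## 7 Conclusion

We proved the rationality results of Peng et al. (2018) from a single identity. Indexing states by continuations of the input removes the controller, the product construction and the treatment of padding. For QRNNs over large vocabularies, it also roughly halves the number of states, bringing it close to the worst-case minimum.

## Appendix A: Proof of Proposition 9

*Proof.* Suppose a real WFSA with $r$ states computes $c$. Let $V$ be the span of the $r$ functions $x\mapsto\Omega_x(q)$, so that $\dim V\le r$. By Equation 1, $V$ contains $x\mapsto c(xy)$ for every fixed string $y$.

Let $\Sigma=\{1,\dots,s\}$ and $n=K-1$. Use the scalar embeddings $v_t=\log x_t$, zero padding ($v_t=0$ for $t\le0$), and $c(\varepsilon)=0$. With $\gamma=\tanh 1$, take the QRNN with

$$
f_t=\sigma(v_t-v_{t-n}),\qquad u_t=(1-f_t)\,\gamma .
$$

Its candidate convolution has zero weights and bias $1$. We have $0<f_t\le s/(s+1)$ for all $t$, and $f_t=x_t/(x_t+x_{t-n})$ for $t>n$. By Equation 4, step $t$ multiplies $\gamma-c$ by $f_t$, so

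$$
g(x):=\gamma-c(x)=\gamma\prod_{t=1}^{|x|}f_t>0 .
$$

For any fixed $w\in\Sigma^K$, the function $x\mapsto c(xw)-f(w)\,c(xw^-)$ lies in $V$ and equals the nonzero constant $(1-f(w))\gamma$. Hence $V$ contains the constant $1$, and therefore each function $g_y:x\mapsto g(xy)$ with $y\in\Sigma^n$.

For $x,y\in\Sigma^n$,

$$
g_y(x)=g(x)\prod_{l=1}^{n}\frac{y_l}{x_l+y_l}.
$$

Up to nonzero row and column factors, this $s^n\times s^n$ matrix is the $n$th Kronecker power of the Cauchy matrix $[1/(a+b)]_{a,b=1}^s$. The latter is invertible, since it is the Gram matrix of the linearly independent functions $z^{a-1/2}$ in $L^2[0,1]$. The $s^n$ functions $g_y$ are therefore linearly independent. Each tends to $0$ as $|x|\to\infty$, so the constant $1$ is outside their span. This gives $r\ge s^n+1$.

For the second claim, let $\Sigma=\{a\}$, with embedding $1$, zero padding and $c(\varepsilon)=0$. Take $f_t=\tfrac12$ and $u_t=\tfrac12\tanh(v_{t-K+1})$. Then $c(a^t)=0$ for $t<K$, while $c(a^K)\ne0$. The matrix $[c(a^{i+j})]_{i,j=0}^{K}$ vanishes above its antidiagonal and is nonzero on it, so it is invertible. The $K+1$ functions $x\mapsto c(xa^j)$, $0\le j\le K$, are thus independent elements of $V$, and $r\ge K+1$. ∎
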